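\documentclass[a4paper,UKenglish]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\tr}{\mathsf{r}}
\newcommand{\tc}{\mathsf{c}}

\title{Reconfiguration of Unit Grid Squares Using Two Moves Each and a Polylogarithmic Margin}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Moves Each and a Polylogarithmic Margin}
\authorrunning{Claude}

\begin{document}
\maketitle

\begin{abstract}
Labeled square robots in the open plane can always be reconfigured with two sliding moves each, by taking them all out and bringing them back. We ask how much room two moves really need. For unit squares on the integer grid whose starts and targets lie in a box with longer side $m$, we show that a free margin of width $O(\log^4 m)$ around the box suffices, even if the box is completely full. Every permutation of a square block of $n$ robots can thus be carried out with $O(\sqrt n\log^4 n)$ empty cells instead of $\Theta(n)$, which is optimal up to the polylogarithmic factor. With three moves each, a margin of width one suffices.
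\end{abstract}

\section{Introduction}
In multi-robot motion planning, a set of robots has to get from one configuration to another without collisions. When the robots are packed tightly, as in a storage system, two resources are scarce: empty space, and the number of times that a robot is set in motion. This paper is about how much of the first is needed when the second is as small as it can be.

Van der Horst, L\"offler, Ophelders and Peters~\cite{horst} recently classified the problem for squares that may slide only a constant number of times each. For labeled squares with two or more moves, their classification has two extremes. Inside a polygonal domain, deciding if a schedule exists is NP-hard. In the open plane a schedule always exists, since we can park all squares far away and then fetch them in a suitable order. The same strategy gives the bound of $2n$ moves for $n$ sliding disks~\cite{bereg}. It uses a parking lot with a place for every robot.

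Limited space has been studied in several related models. Abellanas et al.~\cite{abellanas} bound the total number of straight moves for disks confined to a box. Halperin et al.~\cite{halperin} minimize the space needed for one straight move per disk, when the target configuration may be translated as a whole. Gao et al.~\cite{gao} bound the number of parking places for objects that can be lifted over each other. Two results on grids are closest to our question. Geft, Bekris and Yu~\cite{geft} show that a rectangular storage area whose open side has length at least three can be filled in any given order and emptied in any other given order, without relocations. So the parking lot need not have gaps, but it still has $n$ cells. Szegedy and Yu~\cite{szegedy} rearrange stacks using little spare room, based on the fact that three rounds of row and column shuffles generate every permutation of a table. Two such rounds are not enough. We know of no earlier sublinear bound on the empty space needed for two sliding moves per robot.

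We ask how close the walls can come before the scenario stops being trivial, in the sense that some instance has no solution. With two moves, each square gets a single parking place. If there is little room around the squares, then almost all of them have to park in the cell of another square. That cell must be empty and reachable when the square leaves its start, and it must be reachable again when the target of the square becomes available. We show that for unit squares on the grid, a margin of polylogarithmic width is enough to meet all of these conditions at once.

\section{Preliminaries}
We use the labeled, bounded scenario with $1\times1$ squares from~\cite{horst}. We identify the \emph{cells} of the grid with $\Z^2$, and call two cells \emph{adjacent} if they share a side. The starting configuration $S$ and the target configuration $T$ each assign distinct cells to the squares. In a \emph{move}, one square slides along a curve inside the domain, without rotating or overlapping another square. The moves that we construct follow paths of adjacent empty cells, as in~\cite{calinescu}. A \emph{schedule} is a sequence of moves, and it is \emph{monotonic} if no square moves twice. The reverse of a schedule is again a schedule.

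Throughout, $S$ and $T$ lie in the \emph{box} $B=\{1,\dots,m\}\times\{1,\dots,a\}$, where $a\le m$ and $m\ge2$. The domain has \emph{margin} $w$ if it contains all cells of $\{1-w,\dots,m+w\}\times\{1-w,\dots,a+w\}$. For upper bounds we may assume that $B$ is full. Otherwise we add dummy squares that start in the cells not used by $S$ and end in the cells not used by $T$, and we delete them from the schedule afterwards. An instance is then a permutation $\pi$ of $B$, where the square that starts in $z$ has target $\pi(z)$. Logarithms have base~$2$.

\paragraph*{Contributions}
Sections~\ref{sec:lower} and~\ref{sec:three} contain two simple results that frame the problem: $k$ moves each can require $(m-1)/k$ empty cells, and margin $1$ suffices for three moves each. Our main result is in Section~\ref{sec:two}: margin $O(\log^4m)$ suffices for two moves each, and a schedule can be found in expected time polynomial in $m$. We do not know if a constant margin suffices for two moves. In Section~\ref{sec:room}, we derive bounds for rectangular domains in which the empty cells are placed arbitrarily. Table~\ref{tab:results} summarizes the case of a square box.

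\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|}
 & \multicolumn{3}{c|}{\# moves}\\
 & 1 & 2 & $k\ge3$\\\hline
margin & none suffices & $O(\log^4 n)$ & exactly $1$\\\hline
empty cells & no number suffices & $\Omega(\sqrt n)$, \ $O(\sqrt n\log^4n)$ & $\Theta(\sqrt n)$\\\hline
 & Thm.~\ref{thm:lower} & Thms.~\ref{thm:lower} and~\ref{thm:two} & Thms.~\ref{thm:lower} and~\ref{thm:three}\\\hline
\end{tabular}
\caption{The room needed to carry out every permutation of a $\sqrt n\times\sqrt n$ block of unit squares, by the number of moves per square. Here $k$ is a constant.}
\label{tab:results}
\end{table}

\section{Any Number of Moves, Lower Bound}\label{sec:lower}
A long move needs a long empty corridor. Consider the full box, and let $\pi_0$ exchange a square in the first column with a square in the last column.

\begin{theorem}\label{thm:lower}
If $\pi_0$ can be carried out with at most $k$ moves per square in a domain of area $am+h$, then $k\ge2$ and $h\ge(m-1)/k$.
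\end{theorem}
\begin{proof}
Whichever of the two exchanged squares moves first finds its target occupied, so $k\ge2$. One of its moves changes its $x$-coordinate by some $\Delta\ge(m-1)/k$. This move sweeps a region of area at least $\Delta+1$ that lies in the domain and overlaps none of the other $am-1$ squares. Hence $\Delta+1\le h+1$.
\end{proof}

\section{Three Moves, Unit Margin}\label{sec:three}
For three moves, we implement the classical decomposition of a permutation into three rounds of shuffles, see~\cite{szegedy}. With margin $1$ we have the columns $0,\dots,m+1$ and the rows $0,\dots,a+1$. Let $\rho(1)=a+1$, and $\rho(y)=y-2$ for $2\le y\le a$.

Let $X$ and $X'$ be sets of $m$ columns, and suppose that the squares occupy $X\times\{1,\dots,a\}$. A \emph{row pass} is a monotonic schedule that brings the squares of each row $y$ to $X'\times\{\rho(y)\}$, in any prescribed order. It works as follows. Pick a column $x_0\notin X$. The squares of row $1$ travel via row $0$ and column $x_0$ to row $a+1$, where we fill the destinations farthest from $x_0$ first. Now rows $0$ and $1$ are empty. For $y=2,\dots,a$, the squares of row $y$ then use row $y-1$ as a corridor to reach their destinations in row $y-2$. A \emph{column pass} is symmetric, with $\rho'(1)=m+1$ and $\rho'(x)=x-2$ for $2\le x\le m$.

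\begin{theorem}\label{thm:three}
If the domain has margin $1$, then labeled $1\times1$ squares can be reconfigured between any two configurations in $B$ with at most three moves each.
\end{theorem}
\begin{proof}
Form a bipartite multigraph with one edge per square, from its starting row to its target row. This graph is $m$-regular, so it splits into $m$ perfect matchings by K\H{o}nig's theorem. Consider a square in matching $j$, with starting row $y$ and target row $y'$. A row pass brings every such square to $(j,\rho(y))$, and a column pass then brings it to $(\rho'(j),\rho(y'))$. A row pass from $T$ reaches the same configuration, and we finish with the reverse of that pass.
\end{proof}

\section{Two Moves, Polylogarithmic Margin}\label{sec:two}
We will find a \emph{parking configuration} that can be reached monotonically both from $S$ and from $T$. A first attempt is to sweep $S$ by rows and $T$ by columns. Each square then has to park close to where its starting row crosses its target column. This fails if $\pi$ maps rows to columns, because a whole row competes for the same spot.

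Instead, we bend the rows and columns at random, so that few squares go from any bent row to any bent column. We then sweep them in random order, which spreads the demand for parking places almost evenly. A small flow corrects the remaining imbalance.

Let $L=\lceil\log m\rceil+1$ and $s=CL^4$, for an integer constant $C$ that we fix in the proof of Lemma~\ref{lem:flow}. Up to that point, the constants in our $O$-notation are absolute and do not depend on $C$. We assume that $m$ is sufficiently large, and in particular that $m\ge18s$; for bounded $m$, parking all squares outside $B$ needs only a bounded margin. We extend each side of $B$ by at most $18s$, adding dummy squares and keeping the values of $L$ and $s$, so that
\[
18s\le a\le m\le 2^L\qquad\text{and}\qquad 3s\text{ divides both $a$ and $m$.}
\]

\subsection{Sweeping by strips}
We first lay out the margin. The \emph{road} $R$ consists of the ring of width $1$ around $B$, together with the cells $(x,y)$ with $1\le x\le m$, $-90s\le y\le-1$ and $x$ odd. The cells in the same range with $x$ even are \emph{bays}. The road is connected, every bay is adjacent to it, and there are at least $30sm$ bays. No square will ever stop on the road.

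A \emph{strip} is a set $P\subseteq B$ with a subset $A\subseteq P$, its \emph{aisle}, such that $A\cup R$ is connected and every cell of $P\setminus A$ is adjacent to a cell of $A\cup R$. The cells of $P\setminus A$ are \emph{shelves}. A disjoint union of strips is a strip, with the union of their aisles as its aisle.

Aisles hold squares like all other cells, so they have to be emptied from the outside in and refilled from the inside out. While an aisle is empty, its shelves can be served in any order. We therefore never send a square from an aisle to an aisle.

\begin{lemma}\label{lem:sweep}
Let the full box $B$ be partitioned into strips $P_1,\dots,P_K$. Suppose that the squares have distinct destinations, each a bay or a cell of $B$. Suppose also that whenever a square in $P_i$ has its destination in $P_j$,
\begin{enumerate}
\item $3\le i-j\le5$, and
\item its current cell or its destination is a shelf.
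\end{enumerate}
Then a monotonic schedule brings all squares to their destinations.
\end{lemma}
\begin{proof}
Let $A_i$ be the aisle of $P_i$, and treat strips with an index outside $\{1,\dots,K\}$ as empty. The \emph{depth} of a cell of $A_i$ is its distance from $R$ within $A_i\cup R$. For $i=1,\dots,K+5$, round $i$ has three steps.
\begin{description}
\item[Open.] Move the squares in $A_i$, by increasing depth.
\item[Unload.] Move the squares on shelves of $P_i$ whose destination is a shelf or a bay.
\item[Close.] Move the squares whose destination is in $A_{i-5}$, by decreasing depth of the destination.
\end{description}
By the second condition, each square is moved exactly once. The aisle $A_j$ is empty between its opening in round $j$ and its closing in round $j+5$. A square that starts in $P_j$ leaves in round $j$, or in round $j'+5$ for some $j'\le j-3$. So it has left by the end of round $j+2$.

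We check that each square moved in round $i$ can reach the road. When we open $A_i$, it follows cells of smaller depth, which are empty already. Otherwise it stands on a shelf of a strip $P_{i'}$ with $i-2\le i'\le i$, and $A_{i'}$ is empty.

It remains to get from the road to the destination. This is clear for a bay. If the destination is a shelf of $P_j$, then $j+3\le i\le j+5$ and we have not yet reached the closing step of round~$i$. Hence $A_j$ is empty, and the original occupant of the shelf has left. If the destination is in $A_{i-5}$, then it is empty, and so are all cells of smaller depth in that aisle.
\end{proof}

\subsection{Bending the rows and columns}
We use a random curve that is nearly flat, but has independent bumps at every scale. Let $\varepsilon=1/1200$, and let $\Lambda_{t,j}(x)=\max\{0,\,2^t-|x-j2^t|\}$. With $\theta$ and all $\xi_{t,j}$ independent and uniform in $[0,1]$, define
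\[
\Phi(x)=\theta+\frac{\varepsilon}{L}\sum_{t=0}^{L-1}\sum_{j\in\Z}\xi_{t,j}\Lambda_{t,j}(x)
\qquad\text{and}\qquad \varphi(x)=\lfloor\Phi(x)\rfloor .
\]
Each inner sum is piecewise linear with slopes in $[-1,1]$, so $\Phi$ is $\varepsilon$-Lipschitz. Thus $|\varphi(x+1)-\varphi(x)|\le1$, and because of $\theta$ we have $\Pr[\varphi(x+1)\ne\varphi(x)]\le\varepsilon$.

For $0\le i<a/3$, \emph{bent row} $i$ consists of the cells $(x,y)\in B$ for which $y-\varphi(x)$ is congruent to $3i-1$, $3i$ or $3i+1$ modulo $a$. Its aisle consists of the cells with $y\equiv\varphi(x)+3i$ or $y\equiv\varphi(x+1)+3i\pmod a$. The bent rows partition $B$, and each has $3m$ cells.

Each bent row is a strip. Indeed, if we glue the top of $B$ to its bottom, then the aisle is connected and meets the first column, and each shelf is adjacent to it. Any two cells that are adjacent only through the gluing are both adjacent to $R$.

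The $m/3$ \emph{bent columns} have $3a$ cells each. They are defined in the same way from an independent copy $\psi$ of $\varphi$, using $x-\psi(y)$ modulo $m$.

Let $\dist$ be the $\ell_\infty$-distance on $B$, viewed as the torus $\Z_m\times\Z_a$. For a set $Z$ of cells, let $\Row(Z)$ be the event that $Z$ lies in one bent row, and $\Col(Z)$ the event that it lies in one bent column. The next lemma is a discrete form of the \emph{local nondeterminism} used to study local times of random processes~\cite{berman}.

\begin{lemma}\label{lem:extend}
Let $Z\subset B$ be nonempty, let $z\in B\setminus Z$, and let $\delta=\min\{\dist(z,Z),a\}$. Then
\[
\Pr[\Row(Z\cup\{z\})]\le\frac{48L}{\varepsilon\delta}\,\Pr[\Row(Z)],
\]
and the same holds for $\Col$. Moreover, $\Col(Z\cup\{z\})$ is impossible if $\dist(z,Z)>a+1$.
\end{lemma}
\begin{proof}
The inequality is trivial for $\delta<4$, so let $\delta\ge4$ and write $z=(x,y)$. Two cells of one bent row whose $x$-coordinates differ by $\Delta$ have distance at most $\Delta+2$. We may therefore assume that every $x$-coordinate in $Z$ differs from $x$ by at least $\delta-2$, as otherwise the left side is zero.

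Choose $t$ with $\delta/8<2^t\le\delta/4$, so that $0\le t<L$, and let $j2^t$ be a multiple of $2^t$ nearest to $x$. Then $\Lambda_{t,j}(x)\ge2^{t-1}>\delta/16$. Since $\frac32\cdot2^t\le\delta-2$, the function $\Lambda_{t,j}$ vanishes at all $x$-coordinates of $Z$. Fix all random variables except $\xi_{t,j}$. This decides if $Z$ lies in one bent row, and in which. The value $\Phi(x)$ is still uniform in an interval of length between $\varepsilon\delta/(16L)$ and $a$. The cell $z$ lies in a given bent row only if $\Phi(x)$ lies in a set of the form $[u,u+3)+a\Z$. Such a set meets the interval in measure at most $3$, which gives the inequality.

The proof for $\Col$ is the same, with period $m\ge a$. Finally, two cells of one bent column have distance at most $(a-1)+2$.
\end{proof}

Two cells at distance $d$ thus share a bent row with probability at most about $1/d$, up to a factor $O(L)$, and similarly for their targets. Whatever the permutation does, the product of the two probabilities sums to little, because the sum of $1/d^2$ over the plane diverges only logarithmically. C\'ordoba's estimate for overlapping thin rectangles~\cite{cordoba} rests on a similar sum. We need the argument for high moments.

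\begin{lemma}\label{lem:overlap}
There is a number $D=O(L^4)$ such that for every fixed permutation $\sigma$ of $B$, with probability at least $1-2^{-L}$, we have $|\sigma(P)\cap Q|\le D$ for all bent rows $P$ and bent columns $Q$.
\end{lemma}
\begin{proof}
Let $N_k$ count the sequences of $k$ distinct cells whose set $Z$ satisfies both $\Row(Z)$ and $\Col(\sigma(Z))$. These two events are independent. Fix a set $Z$ of $k$ cells, and for $z\notin Z$ let
\[
\delta(z)=\min\{\dist(z,Z),a\},\qquad \delta'(z)=\min\{\dist(\sigma(z),\sigma(Z)),a\}.
\]
By Lemma~\ref{lem:extend}, a counted sequence with set $Z$ can only be extended by a cell of $U=\{z\notin Z:\dist(\sigma(z),\sigma(Z))\le a+1\}$, and $|U|\le k(2a+3)^2$. At most $8dk$ cells have distance exactly $d$ from a set of $k$ cells. Hence
\[
\sum_{z\in U}\frac1{\delta(z)\delta'(z)}
\le\frac12\sum_{z\in U}\Bigl(\frac1{\delta(z)^2}+\frac1{\delta'(z)^2}\Bigr)
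\le\sum_{d=1}^{a}\frac{8dk}{d^2}+\frac{|U|}{a^2}=O(kL).
\]
Applying Lemma~\ref{lem:extend} to both events and summing over all sequences gives $\E N_{k+1}\le ckL^3\,\E N_k$ for an absolute constant $c\ge1$. Since $N_1=am\le4^L$, we get $\E N_L\le(4cL^4)^L$.

Let $D=8cL^4+L$. If $|\sigma(P)\cap Q|>D$ for some $P$ and $Q$, then $N_L\ge(8cL^4)^L$. By Markov's inequality, this has probability at most $2^{-L}$.
\end{proof}

We also need to know how many cells lie in aisles. The \emph{type of a cell} is a subset of $\{\tr,\tc\}$. It contains $\tr$ if the cell is in the aisle of its bent row, and $\tc$ if it is in the aisle of its bent column. The \emph{type of a square} contains $\tr$ if the type of its starting cell does, and $\tc$ if the type of its target cell does.

\begin{lemma}\label{lem:good}
With probability at least $1/3$, the following statements hold.
\begin{enumerate}
\item $|P\cap Q|\le D$ and $|\pi(P)\cap Q|\le D$ for all bent rows $P$ and bent columns $Q$.
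\item The fraction of squares whose type contains $\tr$ is at most $\frac13+0.01$, and likewise for $\tc$.
\item The fraction of cells of type $\emptyset$ is at least $\frac49-0.01$, and the fraction of cells of type $\{\tr,\tc\}$ is at most $\frac19+0.01$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut $B$ into $3\times3$ tiles. The tile with lower left cell $(x,y)$ is \emph{plain} if $\varphi$ is constant on $x,\dots,x+3$ and $\psi$ is constant on $y,\dots,y+3$. In a plain tile, the cells with $\tr$ form exactly one row and the cells with $\tc$ form exactly one column. A tile fails to be plain with probability at most $6\varepsilon=1/200$. So with probability at least $1/2$, all but one percent of the tiles are plain, which implies the last two statements. The first statement fails with probability at most $2\cdot2^{-L}$, by Lemma~\ref{lem:overlap} for the identity and for $\pi$.
\end{proof}

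From now on, we fix bent rows and columns with these three properties.

\subsection{Ordering the rows and columns}
Put the bent rows in uniformly random order, and merge each run of $s$ of them. This gives strips $P_1,\dots,P_K$ of $3sm$ cells each, where $K=a/(3s)$. Independently, do the same with the bent columns, to get strips $Q_1,\dots,Q_{K'}$ of $3sa$ cells each, where $K'=m/(3s)$. Note that $6\le K\le K'$.

A cell in $P_i\cap Q_j$ has \emph{address} $(i,j)$. A square has address $(i,j)$ if it starts in $P_i$ and has its target in $Q_j$. We view addresses as vertices of the torus grid $\Z_K\times\Z_{K'}$. On average, an address has $9s^2$ cells and $9s^2$ squares. For integers $t\ge0$ with $2^t\le K$, a \emph{$t$-window} is a translate of $\{0,\dots,2^t-1\}^2$ in this torus.

We use Bernstein's inequality, which also holds for sampling without replacement by~\cite[Theorem~4]{hoeffding}. Let $X$ be the sum of $r$ numbers drawn without replacement from a population that has variance $v$ and lies in an interval of length $\ell$. Then $\Pr[|X-\E X|>u]\le2\exp\bigl(-u^2/(2rv+2\ell u/3)\bigr)$. So with probability at least $1-2^{-6L}$,
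\begin{equation}\label{eq:bernstein}
|X-\E X|=O\bigl(\sqrt{rvL}+\ell L\bigr),\qquad\text{which is }O\bigl(\ell\sqrt{rL}\bigr)\text{ if }r\ge L.
\end{equation}

\begin{lemma}\label{lem:order}
With probability at least $1/2$, the following statements hold.
\begin{enumerate}
\item For every $t$-window, the number of cells and the number of squares with an address in the window are both $9r^2\pm O(rL^3+\sqrt r\,L^{11/2})$, where $r=2^ts$.
\item Every address has at least $8.9s^2$ cells and at least $8.9s^2$ squares. At most $3.1s^2$ of these squares have $\tr$ in their type, and likewise for $\tc$. At least $3.9s^2$ of these cells have type $\emptyset$, and at most $1.1s^2$ have type $\{\tr,\tc\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a matrix $M$ with a row for each bent row and a column for each bent column, whose entries count the cells, or the squares, that belong to the pair. Its entries lie in $[0,D]$, and each of its rows and columns has average exactly $9$. We call these two matrices \emph{regular}. Counting only the types named in the second statement gives four more matrices, with entries in $[0,D]$ and with row and column averages in $[0,9]$.

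Let $M$ be one of these six matrices, and let $\alpha$ be its average entry. A fixed $t$-window corresponds to independent, uniformly random sets $I$ of $r$ rows and $J$ of $r$ columns. We estimate the sum $M(I,J)$ of the entries in $I\times J$.

First choose $J$. The entries of a row have variance at most $9D$. By~\eqref{eq:bernstein}, for every row $i$ the sum $M(i,J)$ differs from $r$ times the average of row $i$ by at most
\[
\eta=O\bigl(\sqrt{rDL}+DL\bigr)=O\bigl(\sqrt r\,L^{5/2}+L^5\bigr).
\]
So the numbers $M(i,J)$ lie in an interval of length $9r+2\eta$, and in one of length $2\eta$ if $M$ is regular. Their mean over all $i$ is the sum of the averages of the columns in $J$. This is $\alpha r\pm O(\sqrt{rL})$ by~\eqref{eq:bernstein}, and exactly $9r$ if $M$ is regular.

Now choose $I$, and apply~\eqref{eq:bernstein} to the numbers $M(i,J)$. If $M$ is regular, we get
\[
M(I,J)=9r^2\pm O\bigl(\eta\sqrt{rL}\bigr)=9r^2\pm O\bigl(rL^3+\sqrt r\,L^{11/2}\bigr),
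\]
which is the first statement. For all six matrices we get
\[
M(I,J)=\alpha r^2\pm O\bigl(rL^3+\sqrt r\,L^{11/2}+r^{3/2}L^{1/2}\bigr).
\]
For $t=0$ we have $r=s\ge L^4$, so this error is $O(s^2/\sqrt L)$, which is below $0.01s^2$. As $\alpha$ is $9$ times the fraction of cells or squares that $M$ counts, the second statement follows from Lemma~\ref{lem:good}.

We used~\eqref{eq:bernstein} at most $2^L+2$ times for each of six matrices and at most $L4^L$ windows. The total failure probability is therefore below $1/2$.
\end{proof}

We fix orders with these properties.

\subsection{Choosing the parking places}
In view of Lemma~\ref{lem:sweep}, we would like a square with address $u$ to park in a cell with address $u-(4,4)$, and we can afford to be off by one. Let the \emph{excess} $e(u)$ be the number of squares with address $u$, minus the number of cells with address $u-(4,4)$.

A flow on the edges of the torus \emph{drains} a function $g$ if its net outflow at every address $u$ is $g(u)$. Its \emph{load} is the largest absolute amount on an edge. We drain $e$ by averaging over larger and larger windows. This technique comes from the work on circle squaring of Laczkovich~\cite{laczkovich} and of Marks and Unger~\cite{marks}. For independent random points, the corresponding matching problem was solved by Leighton and Shor~\cite{leighton}.

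\begin{lemma}\label{lem:flow}
If $C$ is large enough, then an integer flow of load at most $0.01s^2$ drains $e$.
\end{lemma}
\begin{proof}
Let $g$ be any function on the torus, and let $0\le i,j\le b$ be integers. Send $g(v)$ units from each address $v$ to $v-(i,j)$, first along the first coordinate and then along the second. Each edge is used at most $b$ times. So this flow has load at most $b\|g\|_\infty$, and it drains the function $u\mapsto g(u)-g(u+(i,j))$. By linearity, the same load suffices to drain $g$ minus any average of such translates of $g$.

Let $\tau=\lfloor\log K\rfloor$. For $0\le t\le\tau$, let $e_t(u)$ be the average of $e$ over $u+\{0,\dots,2^t-1\}^2$, so $e_0=e$. For $t<\tau$, the function $e_{t+1}$ is the average of the four translates of $e_t$ with $i,j\in\{0,2^t\}$. Hence we can drain $e_t-e_{t+1}$ with load $2^t\|e_t\|_\infty$.

All strips $Q_j$ have the same size, so $\sum_{i\in\Z_K}e(i,j)=0$ for every $j$. The average of the translates of $e_\tau$ by $(0,0),\dots,(K-1,0)$ is therefore zero, and we can drain $e_\tau$ with load $K\|e_\tau\|_\infty\le2\cdot2^\tau\|e_\tau\|_\infty$.

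The sum of these flows drains $e$. By the first statement of Lemma~\ref{lem:order}, its load is at most
\[
2\sum_{t=0}^{\tau}2^t\|e_t\|_\infty
=\sum_{t=0}^{\tau}O\bigl(sL^3+2^{-t/2}\sqrt s\,L^{11/2}\bigr)
=O\bigl(sL^4+\sqrt s\,L^{11/2}\bigr)=O(s^2/C).
\]
We choose $C$ so that this is at most $\lfloor0.01s^2\rfloor$. Since $e$ is integral, the integrality theorem for network flows gives an integer flow within the same bound.
\end{proof}

\begin{lemma}\label{lem:match}
There is a bijection $\mu$ from the squares to the cells of $B$ such that for every square~$q$, the types of $q$ and $\mu(q)$ are disjoint, and the address of $q$ minus the address of $\mu(q)$ lies in $\{3,4,5\}^2\subset\Z_K\times\Z_{K'}$.
\end{lemma}
\begin{proof}
Create a \emph{bin} for each address $u$, initially holding the squares with that address. If the flow of Lemma~\ref{lem:flow} sends $f>0$ units from $u$ to a neighbor $v$, we transfer $f$ squares with address $u$ to bin $v$. An address has at least $8.9s^2$ squares and gives away at most $0.04s^2$, so no square has to be transferred twice. Afterwards, bin $u$ has exactly as many squares as there are cells with address $u-(4,4)$. It remains to match these squares to these cells so that types are disjoint.

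We check Hall's condition for a set $X$ of squares in the bin, using the second statement of Lemma~\ref{lem:order}. The bin received at most $0.04s^2$ squares. So at most $3.2s^2$ of its squares have $\tr$ in their type, and likewise for $\tc$.

If $X$ contains a square of type $\emptyset$, then all cells are available to $X$. If all squares of $X$ have~$\tr$, or all have $\tc$, then $|X|\le3.2s^2$, and the at least $3.9s^2$ cells of type $\emptyset$ are available. In the remaining case, $|X|\le6.4s^2$, and $X$ contains a square of type $\{\tr\}$ and a square of type $\{\tc\}$. Then all cells except those of type $\{\tr,\tc\}$ are available, and there are at least $7.8s^2$ of them.
\end{proof}

\begin{theorem}\label{thm:two}
There is a constant $C_0$ such that the following holds. If the domain has margin $\lceil C_0\log^4m\rceil$ around a box $B$ with longer side $m\ge2$, then labeled $1\times1$ squares can be reconfigured between any two configurations in $B$ with at most two moves each. A randomized algorithm finds such a schedule in expected time polynomial in $m$.
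\end{theorem}
\begin{proof}
Write addresses as pairs $(i,j)$ with $1\le i\le K$ and $1\le j\le K'$. A square whose address has $i\le5$ or $j\le5$ parks in a bay of its own. There are at most $15sm+15sa\le30sm$ such squares, so we have enough bays. Every other square $q$ parks in the cell $\mu(q)$ of Lemma~\ref{lem:match}.

Suppose that $q$ has address $(i,j)$ with $i,j\ge6$, and that $\mu(q)$ has address $(i',j')$. Then $i-i'$ and $j-j'$ lie in $\{3,4,5\}$ as integers. The types of $q$ and $\mu(q)$ do not both contain $\tr$, so the start of $q$ is a shelf of $P_i$ or $\mu(q)$ is a shelf of $P_{i'}$. Lemma~\ref{lem:sweep} for $P_1,\dots,P_K$ therefore gives a monotonic schedule from $S$ to the parking configuration. The two types do not both contain $\tc$ either, so Lemma~\ref{lem:sweep} for $Q_1,\dots,Q_{K'}$ gives a monotonic schedule from $T$ to the same configuration. The first schedule, followed by the reverse of the second, reconfigures $S$ into $T$ with two moves per square. It stays within distance $18s+90s+1=O(\log^4m)$ of the original box.

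To compute the schedule, we repeat the random choices until the properties in Lemmas~\ref{lem:good} and~\ref{lem:order} hold. These can be checked in polynomial time, and the expected number of attempts is constant. The real random variables matter only through $O(m)$ floors of numbers with a uniform fractional part, so we can draw their bits as needed. What remains is one flow computation, one bipartite matching per bin, and one path search per move.
\end{proof}

For a full square box with $n=m^2$ squares, this margin has $O(\sqrt n\log^4n)$ cells. By Theorem~\ref{thm:lower}, no domain of any shape works with fewer than $(\sqrt n-1)/2$ empty cells.

\section{Rectangular Domain, Scattered Empty Cells}\label{sec:room}
So far, the empty space surrounded the squares. If the domain is a rectangle and its empty cells are placed arbitrarily, we can create a margin first. For this we use that unlabeled $1\times1$ squares in a connected set of cells can be moved monotonically to any other set of positions of the same size~\cite[Section~4]{horst}; see also~\cite{calinescu}.

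\begin{corollary}
Let the domain be an $m\times a$ box with $a\le m$, containing labeled $1\times1$ squares and $h$ empty cells. If $h\ge2(a+m)$, then every instance can be solved with at most five moves per square. If $h\ge2(a+m)\lceil C_0\log^4m\rceil$, then four moves per square suffice.
\end{corollary}
\begin{proof}
Let $w=1$ or $w=\lceil C_0\log^4m\rceil$, respectively. Removing a border of width $w$ removes at most $2(a+m)w$ cells, so it leaves a box that can hold all squares. Ignoring the labels, we move both $S$ and $T$ monotonically into this box. We connect the two resulting labeled configurations by Theorem~\ref{thm:three} or Theorem~\ref{thm:two}, and reverse the schedule that started from $T$.
\end{proof}

\section{Conclusion}
For labeled unit squares on the grid, two moves each are enough as soon as the walls keep a polylogarithmic distance from a box that contains the starts and targets. The resulting number of empty cells is optimal up to a factor $O(\log^4m)$. Our constant $C_0$ is large, and we have not tried to optimize it. The main question that we leave open is whether two moves need more than a constant margin, which would separate them from three. Our sweep also relies on the starts, targets and parking places lying on one grid. We do not know what margin two moves need for bigger squares that are not aligned with each other, or for disks. Finally, it is open how many empty cells two or three moves need when these cells are scattered over a rectangular domain.

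\end{document}
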